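\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\NB}{NB}
\allowdisplaybreaks

\title{Dense Vector Aggregation in the Robust Shuffle Model:\\ Better than Gaussian, Short of Central}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shuffle protocol is robust if it stays private when a constant fraction of its users drop out. We determine, up to constant factors, how accurately a robust one-round protocol with a common randomizer can sum $n$ vectors in $[0,1]^d$. For $\eps\le1$, sufficiently small $\delta\in[e^{-d},\eps^2]$ and $n\ge d\ln(1/\delta)/\eps$, the optimal expected $\ell_\infty$ error is
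\[
\Theta\Big(\tfrac1\eps\sqrt{d\,\ln(1/\delta)\,\ln\ln(1/\delta)}\Big).
\]
We also obtain the optimal $\ell_p$ error for every $p\ge2$. Thus robust protocols can avoid the $\sqrt{\ln d}$ union bound of the Gaussian mechanism, but they cannot match a trusted curator. For large $n$, our protocol sends $1+o(1)$ short messages per user and coordinate. The lower bound allows unlimited communication and arbitrary analyzers, and it separates robust shuffle privacy from pan-privacy.
\end{abstract}

\section{Introduction}

Many uses of differential privacy (DP) \citep{DMNS06,DKMMN06} come down to adding vectors held by different people. In the \emph{central} model a trusted curator does the addition. The \emph{shuffle} model \citep{CSUZZ19,EFMRTT19} replaces the curator by a channel that hides who sent each message. For scalars this costs very little: \citet{GKMPS21} approach the error of the Laplace mechanism with $1+o(1)$ messages per user. They ask whether similar guarantees are possible for dense vectors.

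We study the accuracy side of this question. Each user holds $x_i\in[0,1]^d$. The \emph{$\ell_p$ error} of a protocol with output $\hat S$ is the worst case, over inputs, of
\[
d^{-1/p}\;\E\,\Big\|\hat S-\sum_i x_i\Big\|_p .
\]
The Gaussian mechanism is easy to distribute and has $\ell_\infty$ error $O(\sqrt{d\ln(1/\delta)\ln d}/\eps)$. A curator can remove the factor $\sqrt{\ln d}$ \citep{DK22,GKM21}, and the resulting bound is optimal \citep{SU16}. The optimal mechanisms either add bounded noise or correct large errors adaptively. Neither operation splits into independent shares in an evident way.

If privacy is required only when every user participates, general feasibility results let a shuffler imitate a curator \citep{BEGI25}. In practice some users fail or collude with the analyzer. Following \citet{BCJM21}, we call a protocol \emph{$\gamma$-robust} if the shuffled messages of any $\gamma n$ or more users are already private. As in their work, protocols have one round and all users run the same randomizer.

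Throughout, $\gamma\in(0,1)$ is fixed and hidden constants may depend on it. For a sufficiently small constant $\delta_0=\delta_0(\gamma)$, we consider the range
\begin{equation}\label{eq:range}
0<\eps\le1,\qquad e^{-d}\le\delta\le\min\{\delta_0,\eps^2\},\qquad n\ge d\ln(1/\delta)/\eps .
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range} and let $2\le p\le\infty$. The smallest $\ell_p$ error of a $\gamma$-robust $(\eps,\delta)$-DP shuffle protocol is $\Theta(\alpha_p)$, where
\[
\alpha_p:=\frac1\eps\sqrt{d\,\ln(1/\delta)\cdot\min\{p,\ \ln\ln(1/\delta)\}} .
\]
\end{theorem}

Robustness therefore costs a factor $\Theta(\sqrt{\min\{p,\ln\ln(1/\delta)\}})$ relative to a curator. In $\ell_\infty$ this factor is $\Theta(\sqrt{\ln\ln d})$ when $\delta=d^{-\Theta(1)}$, exponentially smaller than what Gaussian noise pays. When $\ln(1/\delta)=d^{\Omega(1)}$, Gaussian noise is optimal up to a constant. Theorem~\ref{thm:main} follows from the next two results and Markov's inequality.

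\begin{theorem}\label{thm:upper}
Assume \eqref{eq:range} and let $2\le p\le\infty$. There is a $\gamma$-robust $(\eps,\delta)$-DP shuffle protocol with $\ell_p$ error $O(\alpha_p)$. Each user sends $d\big(1+\tilde O\big(\frac{d\ln(1/\delta)}{\eps\sqrt n}\big)\big)$ messages in expectation, each of $\log_2d+\frac12\log_2n+O(1)$ bits.
\end{theorem}

Here $\tilde O$ hides a factor polylogarithmic in $n$.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range} and let $2\le p\le\infty$. Suppose that on every input a $\gamma$-robust $(\eps,\delta)$-DP shuffle protocol satisfies $d^{-1/p}\|\hat S-\sum_ix_i\|_p\le\alpha$ with probability at least $0.99$. Then $\alpha=\Omega(\alpha_p)$. The same holds with secure aggregation in place of shuffling.
\end{theorem}

Theorem~\ref{thm:lower} does not restrict the number or length of the messages. The analyzer may be biased or nonlinear, and the protocol need not work by adding noise.

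\citet{BCJM21} ask for a problem on which robust shuffle protocols are less accurate than pan-private streaming algorithms \citep{DNPRY10}. Summation turns out to be such a problem.

\begin{corollary}\label{cor:pan}
Let $d$ be sufficiently large, $e^{-d/2}\le\eps\le1$, $0\le\delta\le e^{-d}$ and $n\ge d^2/\eps$. Every $\gamma$-robust $(\eps,\delta)$-DP shuffle protocol has $\ell_\infty$ error $\Omega(d\sqrt{\ln d}/\eps)$, whereas an $\eps$-pan-private algorithm has $\ell_\infty$ error at most $2d/\eps$.
\end{corollary}

\subsection{Technical Overview}

This overview is informal. Write $\lambda=\ln(1/\delta)$, and let $\sigma=\sqrt{d\lambda}/\eps$ be the central error.

\paragraph{Sharing Bounded Noise.}
Suppose that a Poisson number of users, about $t$ of them, each add bounded noise of size $\sigma/\sqrt t$ to every coordinate. The error is then $O(\sigma\sqrt t)$, with no union bound. But with probability $e^{-t}$ nobody volunteers, which forces $t\ge\lambda$. We instead split the coordinates into $\lambda^3$ blocks and give each block its own $t\approx\ln\lambda$ volunteers. Except with probability $\delta$, fewer than $\lambda$ blocks are short of noise. They contain so few coordinates that a much weaker second layer protects them.

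\paragraph{Steering the Analyzer.}
For the lower bound we group the users into a small number of identically distributed teams. An attacker who sees the honest teams' messages can simulate the other teams and run the analyzer on any completion. Our attacker lets some simulated teams push an output coordinate up while the others push it down. The influence of an honest team is at most the change in the value of this game when one team switches sides. These changes telescope. If the error is bounded by $M$ and the players can reach events of probability $e^{-L}$, the value of the game estimates the honest sum with fluctuations of only $M/\sqrt L$.

\paragraph{Coping with Failures.}
The main difficulty is that the analyzer may fail with constant probability, so the players can easily reach its failures. Our own protocol shows that this obstacle is real. We detect failures on held-out coordinates and forbid the moves that cause them. Now, however, an honest team can influence the game by making moves forbidden. We show that the permitted configurations can be made almost closed under removing teams. This yields a reweighting of the honest teams under which such influence is negligible.

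The reweighted teams are dependent, so we do not obtain concentration. An entropy inequality still shows that the attack succeeds on most coordinates at once with probability $\exp(-e^{O(L)})$. For $L$ a small multiple of $\ln\lambda$ this is far larger than $\delta$, and privacy then forces $M/\sqrt L=\Omega(\sigma)$.

\subsection{Related Work}

\paragraph{Summation in the Shuffle Model.}
Our protocol keeps the structure of \citet{GKMPS21} and uses their zero-sum noise unchanged. What is new is the noise that remains in the sum. \citet{BBGN20} obtain optimal-order scalar error through secure summation, and \citet{AFNNTZ24} study how many messages vector summation needs in $\ell_2$. Distributed versions of Gaussian noise appear in \citet{DKMMN06} and \citet{KLS21}. In one dimension, infinitely divisible noise is optimal up to constants even for large $\eps$ \citep{HM25}.

\paragraph{The Central Model.}
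We use the bounded noise of \citet{DK22} as a black box. The last step of our lower bound is a variant of the combination of tracing \citep{BUV14} and group privacy due to \citet{SU16}.

\paragraph{Lower Bounds for Robust Protocols.}
\citet{BCJM21} and \citet{CU21} prove lower bounds by reduction to pan-privacy. By Corollary~\ref{cor:pan}, that route cannot give Theorem~\ref{thm:lower}. Evaluating a one-round protocol on many completions is the residual function attack of cryptography \citep{HLP11}, and players who bias an outcome are familiar from collective coin flipping \citep{BL85}. Our use of Han's inequality for dependent variables is inspired by \citet{Aus18}.

\subsection{Organization}
Section~\ref{sec:prelim} gives background. Section~\ref{sec:protocol} proves Theorem~\ref{thm:upper}. Section~\ref{sec:attack} develops the attack, and Section~\ref{sec:lower} derives Theorem~\ref{thm:lower} and Corollary~\ref{cor:pan}. Three auxiliary lemmas are proved in the Supplementary Material (SM).

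\section{Preliminaries and Notation}\label{sec:prelim}

We write $[d]=\{1,\dots,d\}$ and $\lambda=\ln(1/\delta)$. Under \eqref{eq:range}, $\lambda\le d$ and $\lambda$ exceeds any constant we need.

\paragraph{Probability.}
$\Poi$ and $\NB$ denote the Poisson and negative binomial distributions. Independent samples from $\NB(a,q)$ and $\NB(a',q)$ add up to a sample from $\NB(a+a',q)$. Relative entropy $\KL$ and mutual information $I$ use natural logarithms.

\paragraph{Differential Privacy.}
A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(X)\in F]\le e^\eps\Pr[\mathcal M(X')\in F]+\delta$ for every event $F$ and all datasets $X,X'$ that differ in one record. We use post-processing, basic composition, and group privacy: changing $g$ records gives parameters $(g\eps,\,ge^{g\eps}\delta)$. A streaming algorithm is \emph{pan-private} if its state at any one time, together with its final output, is DP.

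\paragraph{Robust Shuffle Model.}
Each user independently applies the same randomizer to its input and obtains a finite multiset of messages from a countable set. The analyzer sees the union of these multisets. The protocol is \emph{$\gamma$-robust $(\eps,\delta)$-DP} if, for all $\gamma n\le n'\le n$, the union over $n'$ users is $(\eps,\delta)$-DP. Public coins are allowed, with privacy required for each value of the coins. \emph{Secure aggregation} is the same model with multiset union replaced by addition in a countable abelian group.

\paragraph{Known Mechanisms.}
The protocol relies on two published results.

\begin{theorem}[{\citealp[Theorem 1.1]{DK22}}]\label{thm:dk}
Let $D$ be a sufficiently large integer, $\eps'\in(0,1]$, and $\exp(-D/(\log^2D\,\log^4\log D))\le\delta'\le1/2$. There is a distribution on $[-B_0,B_0]$, with $B_0=O(\sqrt{D\ln(1/\delta')}/\eps')$, such that adding independent samples from it to any $D$ real queries of sensitivity $1$ is $(\eps',\delta')$-DP.
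\end{theorem}

\begin{theorem}[\citealp{GKMPS21}]\label{thm:flood}
Let $\Delta\ge2$ be an integer and $\eps',\delta'\in(0,1)$. There are a finite family $\mathcal S$ of zero-sum multisets of nonzero integers in $[-\Delta,\Delta]$ and distributions $\NB(a_{\mathbf s},q_{\mathbf s})$, $\mathbf s\in\mathcal S$, with the following property. Take the nonzero records of a dataset over $\{0,\dots,\Delta\}$ and independently add $\NB(a_{\mathbf s},q_{\mathbf s})$ copies of each $\mathbf s$. Then the counts of all values other than $+1$ are jointly $(\eps',\delta')$-DP. The expected number of added elements is $O(\Delta\log^2\Delta\,\log(\Delta/\delta')/\eps')$.
\end{theorem}

This is their Corollary 11 applied to the right inverse in their Theorem 12. Multiplying the resulting noisy query by their matrix $\tilde{\mathbf A}$ gives the stated counts.

\section{Protocol Description}\label{sec:protocol}

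Let $k=\lceil\ln(5/\delta)\rceil$ and $\Delta=\lceil\sqrt n\rceil+k$. By \eqref{eq:range}, $\Delta=O(\sqrt n)$. The following lemma, proved in the SM, divides bounded noise among $t$ contributors.

\begin{lemma}\label{lem:piece}
Let $t\le\Delta$ and $d'$ be positive integers with $td'\ge k^2/2$. There is a distribution $\mathcal Q_{t,d'}$ on the integers in $[0,B_{t,d'}]$, where $B_{t,d'}=O(\Delta\sqrt{d'k/t}/\eps)$, with the following property. Take at most $d'$ integer queries of sensitivity $\Delta$, and add to each a fixed number, at least $t$, of independent samples from $\mathcal Q_{t,d'}$. The result is $(\eps/3,\delta/5)$-DP.
\end{lemma}

A \emph{layer} consists of parameters $(t,d')$ and a partition of $[d]$ into blocks. We distinguish two cases.
\begin{itemize}[nosep]
\item If $d\le k^3$ or $p\le\ln k$, we use \textbf{one layer}, with a single block and $(t,d')=(k,d)$.
\item Otherwise we use \textbf{two layers}. The \emph{main} layer has $k^3$ blocks of size at most $2d/k^3$ and $(t,d')=(\lceil\ln k\rceil,d)$. The \emph{backup} layer has a single block and $(t,d')=(k,\lceil2d/k^2\rceil)$.
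\end{itemize}
All these layers satisfy the hypotheses of Lemma~\ref{lem:piece}. We invoke Theorem~\ref{thm:flood} with $\eps'=\eps/(3d)$ and $\delta'=\delta/(5d)$.

\begin{algorithm}[h]
\caption{Randomizer on input $x\in[0,1]^d$}
\begin{algorithmic}[1]
\STATE For each $j$, round $\Delta x_j$ without bias to an adjacent integer $\bar x_j$. Send $(j,\bar x_j)$ if $\bar x_j\ne0$.
\FOR{each layer $(t,d')$ and each of its blocks}
\STATE Make $\Poi(40t/(\gamma n))$ \emph{contributions}. In each one, for every $j$ in the block, draw a fresh sample from $\mathcal Q_{t,d'}$ and send that many copies of $(j,+1)$.
\ENDFOR
\STATE For each $j$ and $\mathbf s\in\mathcal S$, send $\NB(a_{\mathbf s}/(\gamma n),q_{\mathbf s})$ copies of the multiset $\{(j,v):v\in\mathbf s\}$.
\end{algorithmic}
\end{algorithm}

The values labeled $j$ add up to $\sum_i\bar x_{ij}+\zeta_j$, where $\zeta_j$ is the total from Line 3. The analyzer subtracts $\E\zeta_j$ from this sum and divides by $\Delta$.

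\subsection{Error and Communication Complexity}

Rounding adds variance at most $n/(4\Delta^2)\le1/4$ to each output coordinate. Its contribution to the $\ell_p$ error is therefore at most $\sqrt d=O(\alpha_p)$. Each block receives $\Poi(m)$ contributions in total, where $m=40t/\gamma$.

Suppose there are two layers. The expected maximum of $k^3$ such counts is at most $\ln k^3+(e-1)m$, which is $O(\ln k)$ for the main layer. Hence
\[
\E\|\zeta\|_\infty=O\Big(\ln k\cdot\frac{\Delta\sqrt{dk/\ln k}}\eps+k\cdot\frac{\Delta\sqrt{d/k^2}}\eps\Big)=O(\Delta\alpha_p).
\]
Centering at most doubles this.

Suppose there is one layer, and put $B=B_{k,d}=O(\Delta\sqrt d/\eps)$. Each $\zeta_j$ is compound Poisson with jumps in $[0,B]$, so $\ln\E e^{u(\zeta_j-\E\zeta_j)}\le mu^2B^2$ for $|u|\le1/B$. Let $q=\min\{p,\ln d\}$. In this case $q\le3\min\{p,\ln k\}\le m$. Apply $|x|^q\le(q/(eu))^q(e^{ux}+e^{-ux})$ with $u=\sqrt{q/m}/B$ to get
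\[
\E|\zeta_j-\E\zeta_j|^q\le2(B\sqrt{mq})^q .
\]
Since $\|\cdot\|_p\le\|\cdot\|_q$ and $d^{1/q}\le e\,d^{1/p}$, the $\ell_p$ error is $O(B\sqrt{mq}/\Delta)=O(\alpha_p)$.

Line 1 sends at most $d$ messages per user. For each coordinate, summed over all users, Line 3 sends $O(\Delta k\sqrt d/\eps)$ messages in expectation and Line 5 sends $\tilde O(\Delta d\lambda/\eps)$. There are $O(d\sqrt n)$ possible messages. This gives the communication bounds.

\subsection{Privacy Guarantee: Proof of Theorem~\ref{thm:upper}}

Fix $n'\ge\gamma n$ users. It suffices to prove privacy with respect to their rounded inputs. Their shuffled messages are determined by two independent releases:
\begin{enumerate}[nosep,label=(\alph*)]
\item for each $j$, the counts of the values other than $+1$, which do not involve Line 3;
\item for each $j$, the sum of the values, which does not involve Line 5.
\end{enumerate}
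These users generate the noise of Theorem~\ref{thm:flood} plus an independent surplus. Composing over the coordinates shows that (a) is $(\eps/3,\delta/5)$-DP.

For (b), call a block \emph{deficient} if these users make fewer than $t$ contributions to it. By the Poisson lower tail this has probability at most $e^{-5t}$, independently across blocks. A block with $t=k$ is thus deficient with probability at most $\delta/5$. The main layer has $k$ or more deficient blocks with probability at most $(k^3k^{-5})^k\le\delta/5$.

Condition on the numbers of contributions, which do not depend on the data, and suppose neither event occurs. With one layer, Lemma~\ref{lem:piece} applies directly. With two layers, apply it to the main layer on the coordinates in its nondeficient blocks, and to the backup layer on the at most $2d/k^2$ other coordinates. Adding the two failure probabilities, (b) is $(2\eps/3,4\delta/5)$-DP. Composition with (a) completes the proof. \qed

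\section{A Generic Denoising Attack}\label{sec:attack}

This section turns any analyzer that is accurate on nearly all coordinates into a more accurate estimator for a subset of the users. Privacy plays no role until Section~\ref{sec:lower}.

\subsection{Additional Notation and Statement}

Let $\mu$ be a distribution with countable support $\Omega$. An element $\omega\in\Omega$ describes a \emph{team} of users. It has an input sum $S(\omega)\in\R^d$ and a message multiset $V(\omega)$. For a tuple $y$ of teams, $S(y)$ is the total of their input sums and $V(y)$ is the union of their messages. We use only that union is associative and commutative, so everything applies to secure aggregation as well.

\begin{theorem}\label{thm:attack}
For every integer $b\ge1$ there are $r_0$ and $C$ for which the following holds. Let $r\ge r_0$ be an integer, $d\ge r^4$, $h=br$, $N=h+3r$ and $M>0$. Let $A$ be a function such that, for $y\sim\mu^N$, with probability at least $0.99$ at most $d/r$ coordinates of $A(V(y))-S(y)$ exceed $M$ in absolute value.

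Then there are a set $J\subseteq[d]$ with $|J|\ge d/2$ and an estimator $\hat S$, depending only on $V(y)$ and $(S_j(y))_{j\notin J}$, such that for $y\sim\mu^h$, with probability at least $e^{-14h}$,
\[
|\hat S_j-S_j(y)|\le CM/\sqrt{\ln r}\qquad\text{for at least $99\%$ of the $j\in J$.}
\]
\end{theorem}

For the rest of the section, $r$ is sufficiently large in terms of $b$, and
\[
L=(\ln r)/20\ge1,\qquad\theta=L/M .
\]
A function of tuples is \emph{observable} if it depends only on the length of $y$, on $V(y)$, and on $(S_j(y))_{j\notin J}$. Observable functions are symmetric in the teams.

\subsection{Detecting Failures}

We first choose $J$ and an indicator $w$ of the permitted tuples.

\begin{lemma}\label{lem:detect}
There are a set $J$ with $|J|\ge d/2$ and observable functions $w(y)\in\{0,1\}$ and $\est(y)\in\R^d$, defined on tuples of length less than $N$, with the following properties. Put $f=\est-S$, and call $y$ \emph{deceptive} if $w(y)=1$ and $|f_j(y)|>M$ for more than $4d/r$ coordinates. For every $\ell<N$:
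\begin{enumerate}[nosep,label=(\roman*)]
\item $\Pr_{y\sim\mu^\ell}[w(y)=0]\le0.02$;
\item if $\ell+1<N$, $y\in\Omega^\ell$ and $w(y)=0$, then $\Pr_{\omega\sim\mu}[w(y,\omega)=1]\le e^{-r}$;
\item $\Pr_{y\sim\mu^\ell}[y\text{ is deceptive}]\le e^{-r^3/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\Omega^N$, let $\mathrm{Bad}(y)$ be the set of $j$ with $|A_j(V(y))-S_j(y)|>M$. Say that $y$ \emph{passes} if $|\mathrm{Bad}(y)\setminus J|\le d/r$. Say that it \emph{misleads} if it passes and $|\mathrm{Bad}(y)|>4d/r$. For every $J$, passing is observable and has probability at least $0.99$.

For a uniformly random subset $J$, Hoeffding's inequality shows that any fixed $y$ misleads with probability at most $e^{-d/(2r)}$. Also $|J|\ge d/2$ with probability at least $1/2$. We can therefore fix $J$ with $|J|\ge d/2$ and $\Pr_y[y\text{ misleads}]\le2e^{-r^3/2}$.

For $y\in\Omega^\ell$, let $q(y)$ be the probability that $(y,z)$ passes for $z\sim\mu^{N-\ell}$. Set $w(y)=1$ if and only if $q(y)\ge e^{-r(N-\ell)}$. Since $w(y)=0$ implies $q(y)<1/2$, Markov's inequality gives (i). It also gives (ii), because $\E_\omega q(y,\omega)=q(y)$.

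Fix $\ell$ and a value $W$ of $(V(y),(S_j(y))_{j\notin J})$ for which $w=1$. The set of passing completions depends only on $W$ and has measure at least $e^{-rN}$. By averaging, some passing completion $z_W$ satisfies
\[
\Pr_y[(y,z_W)\text{ misleads}\mid W]\le e^{rN}\Pr_{y,z}[(y,z)\text{ misleads}\mid W].
\]
Define $\est(y)=A(V(y,z_W))-S(z_W)$, and let $\est(y)=0$ when $w(y)=0$. If $y$ is deceptive, then $(y,z_W)$ misleads. This has probability at most $2e^{rN-r^3/2}\le e^{-r^3/3}$.
\end{proof}

\subsection{Reweighting the Honest Teams}

For $y$ of length $h-1$ or $h$, define the observable quantities
\[
a_m(y)=\Pr_{z\sim\mu^m}[w(y,z)=0],\qquad\Phi(y)=\sum_{m=r}^{3r-1}a_m(y).
\]
Call $y$ \emph{healthy} if $\Phi(y)\le r/4$. Lemma~\ref{lem:detect}(ii) gives $a_{m+1}\ge a_m-e^{-r}$. Comparing $a_m$ with the last $r$ terms of $\Phi$, we obtain
\begin{equation}\label{eq:healthy}
a_m(y)\le\tfrac14+3re^{-r}\le\tfrac12\qquad\text{for healthy $y$ and $0\le m\le2r$.}
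\end{equation}
In particular, healthy tuples have $w(y)=1$.

Let $\nu$ be the exchangeable distribution on $\Omega^h$ proportional to $e^{-\Phi}\mu^h$. Write a tuple in $\Omega^h$ as $(T,\omega)$ with $T\in\Omega^{h-1}$. Let $\rho_T(\omega)$ be the density, with respect to $\mu$, of $\omega$ given $T$ under $\nu$. We measure how much $\omega$ changes the permitted completions by
\[
D_m(T,\omega)=\Pr_{z\sim\mu^m}[w(T,\omega,z)\ne w(T,z)],\qquad D=\sum_{m=r}^{3r-1}D_m .
\]
Define $D^-$ in the same way as $D$, but count only the case $w(T,z)=0$, $w(T,\omega,z)=1$. Call $(T,\omega)$ \emph{good} if $\Phi(T,\omega)\le r/5$ and $D^-\le1$.

\begin{lemma}\label{lem:tilt}
The following hold.
\begin{enumerate}[nosep,label=(\roman*)]
\item $\nu\le e^{0.04r}\mu^h$, and $\nu(\text{not good})\le e^{-r/10}$.
\item For every $T$, $\E_{\omega\sim\mu}D(T,\omega)\le2$.
\item If $(T,\omega)$ is good, then $T$ and $(T,\omega)$ are healthy and $\rho_T(\omega)\le e^{3-D(T,\omega)}$.
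\item $\E_\nu\ln\rho_T(\omega)\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry of $w$ and Lemma~\ref{lem:detect}(ii), $\E_{\omega\sim\mu}D^-\le2re^{-r}$ for every $T$. By Lemma~\ref{lem:detect}(i) and Jensen's inequality, $\E_{\mu^h}e^{-\Phi}\ge e^{-0.04r}$. Hence $\nu\le e^{0.04r-\Phi}\mu^h$ and $\nu(\text{not good})\le e^{0.04r}(e^{-r/5}+2re^{-r})$. This proves (i).

Since $\E_{\omega\sim\mu}a_m(T,\omega)=a_{m+1}(T)$, we have
\[
\Phi(T,\omega)-\Phi(T)=D-2D^-,\qquad\E_{\omega\sim\mu}[\Phi(T,\omega)-\Phi(T)]=a_{3r}(T)-a_r(T)\le1 .
\]
These identities give (ii), and with Jensen's inequality they give $\rho_T(\omega)\le e^{1-D+2D^-}$. They also show that $\Phi(T)\le r/5+2$ for a good pair, so (iii) follows. Finally, $\ln\rho_T\le1+2r$ always. Thus $\E_\nu\ln\rho_T\le3+(1+2r)e^{-r/10}\le4$.
\end{proof}

\subsection{A Game Between Simulated Teams}

For a tuple $y$, a bounded payoff $\varphi$ on its extensions, and $0\le t\le m$, define
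\[
Z_{m,t}[\varphi](y)=\E_{z'\sim\mu^{m-t}}\left[\frac{\big(\E_{z''\sim\mu^t}\,w(y,z',z'')\big)^2}{\E_{z''\sim\mu^t}\big[w(y,z',z'')\,e^{\theta\varphi(y,z',z'')}\big]}\right],
\]
with $0/0=0$. When $w\equiv1$, the value $-\theta^{-1}\ln Z_{m,t}$ is a soft minimum over $z'$ of a soft maximum over $z''$. Directly from the definition,
\begin{equation}\label{eq:Z}
Z_{m,t}[\varphi+c]=e^{-\theta c}Z_{m,t}[\varphi],\qquad e^{-\theta\|\varphi\|_\infty}(1-a_m)\le Z_{m,t}[\varphi]\le e^{\theta\|\varphi\|_\infty}(1-a_m).
\end{equation}
Let $\tilde f_j$ be $f_j$ clipped to $[-M,M]$. Let $\avg$ denote the average over $r\le m<2r$ and $0\le t<r$. For healthy $y\in\Omega^h$ and healthy $T\in\Omega^{h-1}$, put
\[
G_j(y)=-\theta^{-1}\avg\ln Z_{m,t}[\tilde f_j](y),\qquad\bar G_j(T)=-\theta^{-1}\avg\ln Z_{m+1,t}[\tilde f_j](T).
\]
Set both to zero on other tuples. They are symmetric, and by \eqref{eq:healthy} and \eqref{eq:Z} they are bounded by $2M$. The key estimate says that a single team has little influence on $G_j$.

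\begin{lemma}\label{lem:game}
For every $j$, $\ \E_\nu\big(G_j(T,\omega)-\bar G_j(T)\big)^2=O\big(M^2/(Lr)\big)$.
\end{lemma}

\begin{proof}
Pairs that are not good contribute at most $16M^2e^{-r/10}$. So fix a healthy $T$. We omit the payoff $\tilde f_j$ from the notation, and $\E_\omega$ always refers to $\mu$.

\emph{Switching sides.} Fix $m$, and let $Y_t=Z_{m+1,t}(T)$ for $0\le t\le r$. By \eqref{eq:healthy} and \eqref{eq:Z}, $e^{-L}/2\le Y_t\le e^L$. For $t<r$, with $z'\sim\mu^{m-t}$ and $z''\sim\mu^t$, write
\[
P(\omega,z')=\E_{z''}w(T,\omega,z',z''),\qquad U(\omega,z')=\E_{z''}\big[(we^{\theta\tilde f_j})(T,\omega,z',z'')\big].
\]
Let $\bar P(z')$ and $\bar U(z')$ be their means over $\omega$. Because $w$ and $\tilde f_j$ are symmetric, we may regard $\omega$ as a member of either side. This gives
\[
Y_t=\E_\omega Z_{m,t}(T,\omega),\qquad Y_{t+1}=\E_{z'}[\bar P^2/\bar U].
\]
Put $\psi(z')=\bar P/\bar U\in[0,e^L]$, and define two probability densities with respect to $\mu$:
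\[
X(\omega)=\frac{Z_{m,t}(T,\omega)}{Y_t},\qquad X'(\omega)=\frac{\E_{z'}[\psi P]}{Y_{t+1}} .
\]
By Cauchy--Schwarz, $(\E_{z'}[\psi P])^2\le Z_{m,t}(T,\omega)\,\E_{z'}[\psi^2U]$. In particular $X'=0$ wherever $X=0$. Since $\E_\omega\E_{z'}[\psi^2U]=Y_{t+1}$, we conclude that
\begin{equation}\label{eq:chi}
\E_\omega\frac{(X'-X)^2}{X}=\E_\omega\frac{X'^2}{X}-1\le e^{\Gamma_{m,t}}-1,\qquad\text{where }\Gamma_{m,t}:=\ln\frac{Y_t}{Y_{t+1}} .
\end{equation}
Thus $\Gamma_{m,t}\ge0$. These gaps telescope, and by \eqref{eq:Z},
\begin{equation}\label{eq:tele}
\sum_{t<r}\Gamma_{m,t}=\ln(Y_0/Y_r)\le2L .
\end{equation}

\emph{The effect of forbidden moves.} The number $\E_{z'}[\psi P]$ is within $e^LD_m(T,\omega)$ of $\E_{z',z''}[\psi\,w(T,z',z'')]$, which does not depend on $\omega$. Its mean over $\omega$ is $Y_{t+1}$. Therefore
\[
|X'(\omega)-1|\le\xi_m:=2e^{2L}(D_m+\E_\omega D_m).
\]
By Lemma~\ref{lem:tilt}(ii), $\avg\xi_m\le2e^{2L}(D+2)/r$.

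\emph{Combining the bounds.} Let $(T,\omega)$ be good. Then $|\ln X|\le3L$ by \eqref{eq:healthy} and \eqref{eq:Z}. We claim that also
\begin{equation}\label{eq:logX}
|\ln X|\le\sqrt{2(X'-X)^2/X}+6L\xi_m .
\end{equation}
This is immediate if $\xi_m\ge1/2$. Otherwise $X'\ge1/2$ and $|\ln X'|\le2\xi_m$, and the claim follows from $|\ln(X/X')|\le|X-X'|/\sqrt{XX'}$.

Now let $m$ and $t$ vary, and note that $\theta(G_j-\bar G_j)=-\avg\ln X$. By \eqref{eq:tele}, at most a $2L/r$ fraction of the pairs $(m,t)$ have $\Gamma_{m,t}>1$. We use $|\ln X|\le3L$ for these pairs and \eqref{eq:logX} for the others:
\[
\theta|G_j-\bar G_j|\le Q+\frac{12Le^{2L}(D+2)+6L^2}{r},\qquad Q:=\avg\,\mathbf 1[\Gamma_{m,t}\le1]\sqrt{2(X'-X)^2/X}.
\]
Jensen's inequality, \eqref{eq:chi} and \eqref{eq:tele} give $\E_\omega Q^2\le4\avg\Gamma_{m,t}\le8L/r$. On good pairs $\rho_T\le e^{3-D}$, and $(D+2)^2e^{-D}$ is bounded. Hence
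\[
\theta^2\,\E_\omega\big[\mathbf 1_{\rm good}\,\rho_T\,(G_j-\bar G_j)^2\big]=O\Big(\frac Lr+\frac{L^4e^{4L}}{r^2}\Big)=O\Big(\frac Lr\Big),
\]
because $e^{4L}=r^{1/5}$. Divide by $\theta^2$ and average over $T$.
\end{proof}

\subsection{Assembling the Attack: Proof of Theorem~\ref{thm:attack}}

For independent teams, Lemma~\ref{lem:game} would bound the variance of $G_j$ by the Efron--Stein inequality. For $\nu$ we use the following substitute, proved in the SM. Here $y_{-i}$ is $y$ without its $i$th entry.

\begin{lemma}\label{lem:ball}
Let $\nu$ have bounded density with respect to $\mu^h$, and let $G:\Omega^h\to\R^J$ be bounded. Suppose that for some $\Lambda,v>0$ and some $\bar G:\Omega^{h-1}\to\R^J$,
\[
\sum_i\E_\nu\KL\big(\nu(\cdot\mid y_{-i})\,\|\,\mu\big)\le\Lambda,\qquad\sum_i\E_\nu\|G(y)-\bar G(y_{-i})\|_2^2\le v .
\]
Then for every event $F$ with $\nu(F)\ge3/4$, there is $c\in\R^J$ with $\nu\big(F\cap\{\|G-c\|_2^2\le12v\}\big)\ge e^{-3\Lambda}/4$.
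\end{lemma}

Apply it to $G=(G_j)_{j\in J}$, with $F$ the set of healthy tuples. Lemmas~\ref{lem:tilt} and~\ref{lem:game} allow $\Lambda=4h$ and $v=O(b|J|M^2/L)$. Changing measure by Lemma~\ref{lem:tilt}(i), we obtain a fixed vector $c$ with
\begin{equation}\label{eq:ball}
\Pr_{y\sim\mu^h}\big[y\text{ is healthy and }\|G(y)-c\|_2^2\le12v\big]\ge e^{-13h}.
\end{equation}

It remains to approximate $S+G$ by an observable function. For healthy $y$, let $\varphi_j(y,z)$ be $\est_j(y,z)-S_j(z)-\est_j(y)$ clipped to $[-2M,2M]$. Define
\[
\hat S_j=\est_j(y)-\theta^{-1}\avg\ln Z_{m,t}[\varphi_j](y)-c_j ,
\]
and let $\hat S=0$ if $y$ is not healthy. This estimator is observable.

Call $y$ \emph{reliable} if it is not deceptive and $\avg\Pr_{z\sim\mu^m}[(y,z)\text{ is deceptive}]\le1/r$. By Lemma~\ref{lem:detect}(iii) and Markov's inequality, this fails with probability at most $(r+1)e^{-r^3/3}$. So with probability at least $e^{-14h}$, the tuple $y$ is reliable and lies in the event of \eqref{eq:ball}. Fix such a $y$, and let
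\[
\beta_{j,m}=\Pr_{z\sim\mu^m}[w(y,z)=1,\ |f_j(y,z)|>M],\qquad\beta_j=\avg\beta_{j,m}.
\]
Then $\sum_j\beta_j\le5d/r$. Also $w(y)=1$ and $y$ is not deceptive. Hence all but $9d/\sqrt r\le|J|/200$ of the coordinates satisfy both $\beta_j\le1/\sqrt r$ and $|f_j(y)|\le M$.

For such a $j\in J$, put $\varphi'=\varphi_j+f_j(y)$. Then $|\varphi'|\le3M$, and $\varphi'(y,z)=\tilde f_j(y,z)$ whenever $|f_j(y,z)|\le M$. In the definition of $Z_{m,t}$, let $P^2$ be the numerator, and let $U$ and $U'$ be the denominators for $\tilde f_j$ and $\varphi'$. Since $U\ge e^{-L}P$ and $U'\ge e^{-3L}P$,
\[
\big|Z_{m,t}[\varphi']-Z_{m,t}[\tilde f_j]\big|\le e^{4L}\,\E_{z'}|U-U'|\le e^{7L}\beta_{j,m}.
\]
Both values of $Z_{m,t}$ are at least $e^{-3L}/2$. Their logarithms therefore differ by at most $2e^{10L}\beta_{j,m}=2\sqrt r\,\beta_{j,m}$. The first identity in \eqref{eq:Z} now gives
\[
|\hat S_j-S_j(y)|=\big|-\theta^{-1}\avg\ln Z_{m,t}[\varphi'](y)-c_j\big|\le|G_j(y)-c_j|+2M/L .
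\]
Finally, all but $|J|/200$ of the $j\in J$ have $|G_j-c_j|^2\le2400v/|J|=O(bM^2/L)$. This proves the theorem. \qed

\section{Parameter Selection and Proof of the Lower Bound}\label{sec:lower}

Assume \eqref{eq:range} and set
\[
\kappa=\lambda/1600,\qquad g=\lfloor\kappa/(10\eps)\rfloor,\qquad s=\lfloor d/\lambda\rfloor .
\]
Then $gs\le d/\eps$ and $g\sqrt s=\Theta(\sqrt{d\lambda}/\eps)$. We need the central lower bound in a form that rules out even a small success probability. Its proof is in the SM.

\begin{lemma}\label{lem:trace}
Let $J\subseteq[d]$ with $|J|\ge d/2$, and let $u_1,\dots,u_s\in\{\pm1\}^J$ be independent and uniform. Run an $(\eps,\delta)$-DP mechanism on the dataset with $g$ copies of each $u_i$. The probability that its output is within $\sqrt s/20$ of $\sum_iu_i$ on at least $99\%$ of $J$ is at most $e^{-\kappa/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
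We may assume $\alpha>0$. Fix an integer $b$ with $b/(b+3)\ge(1+\gamma)/2$. Let $r=\lfloor\min\{\kappa^{1/4},e^p\}\rfloor$, $h=br$ and $N=h+3r$. For $\delta_0$ small enough, we have $d\ge r^4$, $N\le\lambda$ and $14h<\kappa/2$.

Form $N$ teams of $\lfloor n/N\rfloor\ge gs$ users. Each team draws $s$ independent uniform vectors in $\{0,1\}^d$ and gives each vector to $g$ of its users. All other users, including those in no team, hold zero. Let $\mu$ be the joint law of a team's inputs and messages. Any $h$ teams contain at least $\frac b{b+3}(n-N)\ge\gamma n$ users, so their shuffled messages are $(\eps,\delta)$-DP.

We first note a consequence of Lemma~\ref{lem:trace}. Consider any estimator of the sum of $h$ or more teams that uses only a DP view and the inputs outside $J$. Condition on all inputs except the first team's coordinates in $J$. Subtracting the known terms and rescaling by $2/g$ produces a mechanism as in the lemma. Hence
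\begin{equation}\label{eq:barrier}
\Pr\big[\text{the error is at most }g\sqrt s/40\text{ on at least $99\%$ of }J\big]\le e^{-\kappa/2}.
\end{equation}

Since $p\ge2$, with probability at least $0.99$ the protocol itself has error at most $10\alpha$ on $99\%$ of $[d]$. Taking $J=[d]$ in \eqref{eq:barrier} gives $\alpha=\Omega(\sqrt{d\lambda}/\eps)$. This proves the theorem if $r<r_0$, because $\min\{p,\ln\lambda\}$ is then bounded.

Suppose that $r\ge r_0$, and let $M=e\alpha$. With probability at least $0.99$, at most $de^{-p}\le d/r$ coordinates have error above $M$. By averaging, fix the public coins, the analyzer's coins, and the messages of the users in no team so that this remains true. Absorb these messages into the analyzer.

Theorem~\ref{thm:attack} now gives an estimator whose error is at most $Ce\alpha/\sqrt{\ln r}$ on $99\%$ of $J$, with probability at least $e^{-14h}>e^{-\kappa/2}$. By \eqref{eq:barrier}, $Ce\alpha/\sqrt{\ln r}>g\sqrt s/40$. Since $\ln r=\Omega(\min\{p,\ln\lambda\})$, we get $\alpha=\Omega(\alpha_p)$.
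\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pan}]
The lower bound is Theorem~\ref{thm:main} with $\delta=e^{-d}$ and $p=\infty$. For the upper bound, let $\zeta$ and $\zeta'$ be independent with density proportional to $e^{-\eps\|\cdot\|_\infty}$ \citep{HT10,SU16}. Each has expected $\ell_\infty$ norm $d/\eps$. Start in state $\zeta$, add each input to the state, and add $\zeta'$ at the end. Any one state and the output are together equivalent to a prefix sum plus $\zeta$ and the complementary suffix sum plus $\zeta'$. A changed input shifts only one of these, by a vector of norm at most $1$.
\end{proof}

\section{Conclusions}

In the range \eqref{eq:range}, robust one-round protocols match central accuracy up to a constant for each fixed $p$, but not uniformly in $p$. Sending inputs, independent noise shares and zero-sum noise is optimal up to constants, even against protocols with unlimited communication.

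Our lower bound uses that all users run the same randomizer, and we do not know whether this is necessary. Our results also leave open the best constant for $p=2$, the error for smaller $n$, and the least number of messages with which $O(\alpha_p)$ can be attained.

\appendix
\section*{Supplementary Material}

\section{Dividing Bounded Noise: Proof of Lemma~\ref{lem:piece}}

Apply Theorem~\ref{thm:dk} with $D=td'$, $\eps'=\eps/3$ and $\delta'=\delta/5$. Its hypotheses hold because $\ln(1/\delta')\le k\le\sqrt{2D}$ and $k$ is large. Let $\xi\in[-B_0,B_0]$ be the resulting noise, and let $a=\lceil\Delta/t\rceil\le2\Delta/t$. Define $\mathcal Q_{t,d'}$ as the law of $\lfloor a(\xi+B_0)\rfloor$. This is nonnegative and at most $2aB_0=O(\Delta\sqrt{d'k/t}/\eps)$.

Rounding down commutes with integer shifts. Hence $\mathcal Q_{t,d'}$ protects any $td'$ integer queries of sensitivity $a$. An integer query $q$ of sensitivity $\Delta$ is the sum of the $t$ queries $\lfloor(q+i)/t\rfloor$ for $0\le i<t$, and each of these has sensitivity at most $a$. Add one sample to each part. Summing the parts and adding any further samples is post-processing. \qed

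\section{From Influences to Small Balls: Proof of Lemma~\ref{lem:ball}}

We use two standard facts.
\begin{itemize}[nosep]
\item \emph{Han's inequality} \citep[Chapter 4]{BLM13}: every distribution $\nu'$ on $\Omega^h$ satisfies $\KL(\nu'\|\mu^h)\le\sum_i\E_{\nu'}\KL(\nu'(\cdot\mid y_{-i})\,\|\,\mu)$.
\item \emph{The I-MMSE identity} \citep{GSV05}: if $G$ is a bounded random vector and $\xi$ is an independent standard Gaussian vector, then $I(G;\sqrt a\,G+\xi)=\frac12\int_0^a\mathrm{mmse}(u)\,du$. Here $\mathrm{mmse}(u)=\E\|G-\E[G\mid\sqrt u\,G+\xi]\|_2^2$, which is nonincreasing in $u$.
\end{itemize}

Let $y\sim\nu$, $a=\Lambda/v$ and $O=\sqrt a\,G(y)+\xi$. Apply Han's inequality to the law of $y$ given $O$, and average over $O$. This gives
\[
I(y;O)+\KL(\nu\|\mu^h)\le\sum_iI(y_i;O\mid y_{-i})+\Lambda .
\]
Comparing the law of $O$ given $y$ with the Gaussian centered at $\sqrt a\,\bar G(y_{-i})$ shows that $I(y_i;O\mid y_{-i})\le\frac a2\E\|G(y)-\bar G(y_{-i})\|_2^2$. Therefore $I(y;O)\le3\Lambda/2$.

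Let $c(O)=\E[G\mid O]$. The I-MMSE identity gives $\E\|G-c(O)\|_2^2\le2I(y;O)/a\le3v$. By Markov's inequality, the event
\[
y\in F\quad\text{and}\quad\|G(y)-c(O)\|_2^2\le12v
\]
has probability at least $1/2$. Let $\pi$ be its probability when $y$ and $O$ are drawn independently from their marginals. Data processing gives $I(y;O)\ge\frac12\ln(1/\pi)-\ln2$, so $\pi\ge e^{-3\Lambda}/4$. Some fixed value of $O$ achieves at least this probability. \qed

\section{Tracing with Small Success Probability: Proof of Lemma~\ref{lem:trace}}

Write $\bar d=|J|$, $u_K=\sum_{i\in K}u_i$ and $u=u_{[s]}$. We first show that, except with probability $2e^{-\kappa}$,
\begin{equation}\label{eq:typical}
\|u\|_1\ge\bar d\sqrt s/2\qquad\text{and}\qquad\|u_K\|_2^2\le2|K|\bar d\quad\text{for all }K\subseteq[s].
\end{equation}

A sum $X$ of $s$ random signs has $\E X^2=s$ and $\E X^4\le3s^2$, so $\E|X|\ge\sqrt{s/3}$ by H\"older's inequality. Also $\E e^{-a|X|}\le\exp(-a\E|X|+a^2s/2)$ for $a\ge0$. By Chernoff's method, the first inequality in \eqref{eq:typical} fails with probability at most $e^{-0.002\bar d}\le e^{-\kappa}$.

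A sum $X$ of $|K|\ge1$ random signs has $\E e^{X^2/(4|K|)}\le\sqrt2$. By a union bound over $K$, the second inequality fails with probability at most $2^s(\sqrt{2/e})^{\bar d}\le e^{-\kappa}$.

Let $\chi\in\{\pm1\}^J$ be the sign vector of the output. Suppose that \eqref{eq:typical} holds and the output is accurate as in the lemma. An accurate coordinate has the wrong sign only if that coordinate of $u$ is at most $\sqrt s/20$ in absolute value. By Cauchy--Schwarz, the inaccurate coordinates contribute at most $\bar d\sqrt{2s}/10$ to $\|u\|_1$. Hence
\[
\langle\chi,u\rangle\ge\Big(\frac12-\frac1{10}-\frac{\sqrt2}5\Big)\bar d\sqrt s\ge\frac{\bar d\sqrt s}{10}.
\]
Let $K=\{i:\langle\chi,u_i\rangle\ge\bar d/(20\sqrt s)\}$. Then $\bar d\sqrt s/20\le\langle\chi,u_K\rangle\le\bar d\sqrt{2|K|}$, so $|K|\ge s/800$.

On the other hand, replace the $g$ copies of $u_i$ in the dataset by copies of a fixed vector. Then $\chi$ is independent of $u_i$, and Hoeffding's inequality bounds the probability that $i\in K$ by $e^{-\bar d/(800s)}\le e^{-\kappa}$. Since $\delta\le\eps^2$, we have $g\delta\le\kappa\sqrt\delta\le\kappa e^{-\kappa}$. Group privacy now gives, for the original dataset,
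\[
\Pr[i\in K]\le e^{g\eps}(e^{-\kappa}+g\delta)\le(1+\kappa)e^{-0.9\kappa}.
\]
By Markov's inequality applied to $|K|$, the success probability is at most $2e^{-\kappa}+800(1+\kappa)e^{-0.9\kappa}\le e^{-\kappa/2}$. \qed

\end{document}
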